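# A direct convergence proof for nonstationary iterated Tikhonov regularization in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin and Stals proved that nonstationary iterated Tikhonov regularization, stopped by the discrepancy principle, converges for linear equations posed on a uniformly smooth and uniformly convex Banach space with data in an arbitrary Banach space. Their parameters satisfy $\sum\alpha_n^{-1}=\infty$ and $\alpha_n\le c_0\alpha_{n+1}$. We give a short proof of this theorem which estimates the stopped iterate directly, using neither the noise-free iteration nor a stability result. Uniform smoothness can be weakened to smoothness.

## 1. Introduction

Let $A:\mathcal X\to\mathcal Y$ be a bounded linear operator between real Banach spaces, and suppose that the equation

$$Ax=y \tag{1.1}$$

is solvable. The task is to approximate a solution when the only available datum is an element $y^\delta$ with

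$$\|y^\delta-y\|\le\delta,\qquad \delta>0. \tag{1.2}$$

In Hilbert spaces, nonstationary iterated Tikhonov regularization is a classical method for this task [6]. Jin and Stals [9] carried it over to Banach spaces by penalizing the Bregman distance to the previous iterate. Their main result [9, theorem 3.5] is strong convergence under the discrepancy principle, for $\mathcal X$ uniformly smooth and uniformly convex, $\mathcal Y$ arbitrary, and parameters as in the abstract.

Their proof follows the scheme used for Landweber iteration in [7]. The noise-free iterates are shown to form a Cauchy sequence, and the limit is identified. Each iterate is then shown to depend continuously on the data. Finally, these facts are combined by treating bounded and unbounded sequences of stopping indices separately. Jin and Zhong [10] use the same scheme for uniformly convex penalties and uniformly smooth $\mathcal Y$.

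When $\mathcal Y$ is a Hilbert space and the misfit is quadratic, there is a more direct route. Frick, Lorenz and Resmerita [5] view the method as a proximal point iteration for a dual variable, which they compare with an approximate minimizer of the dual problem. A recent comparison of this kind, for stochastic mirror descent, is given by Jin [8]. These arguments are the closest in spirit to ours. However, they estimate the squared distance between dual variables through the inner product of $\mathcal Y$, and so do not cover the theorem of [9].

We estimate the *length of the dual path* instead, which requires only the triangle inequality. Up to an arbitrarily small term, the final error is bounded by a multiple of $\delta$ times this length. If that product is not small, an elementary product estimate bounds the length independently of $\delta$. This one observation replaces the whole three-stage scheme.

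The ingredients taken from earlier work are the following. The descent inequality (3.5) and the proof of finite termination are from [9]. Lemma 3.1 is a simple case of the approximate variational source conditions studied by Flemming [4]. Lemma 2.1 is standard, see [11], and the product estimate is the device behind the Abel–Dini theorem on series. All of these are proved below. To our knowledge, the way they are combined in the proof of theorem 3.3 is new.

Section 2 collects the facts on Banach spaces that are needed. Section 3 describes the method and proves the theorem. Section 4 closes with two questions.

## 2. Preliminaries on Banach spaces

Throughout, $1<p<\infty$, $1/p+1/p'=1$ and $1\le r<\infty$. We use the following textbook facts [1, 2].

In any Banach space, every subgradient $\zeta$ of $\|\cdot\|^r/r$ at a point $v$ satisfies

$$\langle\zeta,v\rangle=\|v\|^r,\qquad \|\zeta\|\le\|v\|^{r-1}, \tag{2.1}$$

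where $0^0=1$. For continuous convex functions, the subdifferential obeys the sum rule, and the chain rule under composition with continuous affine maps.

A space is *uniformly convex* if, for unit vectors, $\|u_k+v_k\|\to2$ implies $\|u_k-v_k\|\to0$. Such a space is reflexive and strictly convex. A space is *smooth* if each non-zero vector has a unique norming functional. Every uniformly smooth space is smooth.

From now on $\mathcal X$ is smooth and uniformly convex. Then $\|\cdot\|^p/p$ has exactly one subgradient $J_p(z)$ at each $z\in\mathcal X$, and $\|J_p(z)\|=\|z\|^{p-1}$. The associated Bregman distance is

$$\Delta_p(x,z):=\frac1p\|x\|^p-\frac1p\|z\|^p-\langle J_p(z),x-z\rangle\ \ge0 .$$

As a function of $x$, it is continuous, strictly convex and coercive. In particular it is weakly lower semi-continuous. Expanding the definition gives

$$\Delta_p(x,z)-\Delta_p(v,z)=\Delta_p(x,v)+\langle J_p(v)-J_p(z),x-v\rangle . \tag{2.2}$$

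**Lemma 2.1.** *If $\Delta_p(x,z_k)\to0$, then $\|z_k-x\|\to0$.*

**Proof.** Put $h(t):=\frac1p\|x\|^p+\frac1{p'}t^p-t^{p-1}\|x\|$ for $t\ge0$. Then

$$\Delta_p(x,z_k)=h(\|z_k\|)+\big(\|z_k\|^{p-1}\|x\|-\langle J_p(z_k),x\rangle\big).$$

The function $h$ decreases strictly to $h(\|x\|)=0$ and increases strictly afterwards. Both terms on the right are therefore non-negative, and both tend to zero. The first gives $\|z_k\|\to\|x\|$, which settles the case $x=0$. If $x\neq0$, the second gives

$$\left\|\frac{z_k}{\|z_k\|}+\frac{x}{\|x\|}\right\|\ge1+\frac{\langle J_p(z_k),x\rangle}{\|z_k\|^{p-1}\|x\|}\to2 ,$$

and uniform convexity yields $z_k\to x$. $\square$

## 3. The method and its convergence

Fix an initial guess $x_0\in\mathcal X$, positive numbers $\{\alpha_n\}_{n\ge1}$ and a number $\tau>1$. Let $x^\dagger$ be the solution of (1.1) that minimizes $\Delta_p(\cdot,x_0)$. The method of [9] sets $x_0^\delta:=x_0$ and

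$$x_n^\delta:=\arg\min_{x\in\mathcal X}\Big\{\frac1r\|Ax-y^\delta\|^r+\alpha_n\Delta_p(x,x_{n-1}^\delta)\Big\},\qquad n\ge1. \tag{3.1}$$

These minimizers, and $x^\dagger$, exist by reflexivity, coercivity and weak lower semi-continuity. They are unique by strict convexity. The discrepancy principle stops the iteration at

$$n_\delta:=\inf\{n\ge0:\ \|Ax_n^\delta-y^\delta\|\le\tau\delta\}. \tag{3.2}$$

The first lemma concerns $x^\dagger$ alone.

**Lemma 3.1.** *For every $\varepsilon>0$ there is $W>0$ such that*

$$\Delta_p(x^\dagger,x_0)-\Delta_p(x,x_0)\le\varepsilon+W\|Ax-y\|\qquad\text{for all }x\in\mathcal X. \tag{3.3}$$

**Proof.** Otherwise, for each integer $k\ge1$ there is $z_k$ with

$$\Delta_p(z_k,x_0)+k\|Az_k-y\|<\Delta_p(x^\dagger,x_0)-\varepsilon .$$

Then $\{z_k\}$ is bounded and $Az_k\to y$. The limit $z$ of a weakly convergent subsequence satisfies $Az=y$ and $\Delta_p(z,x_0)\le\Delta_p(x^\dagger,x_0)-\varepsilon$. This contradicts the definition of $x^\dagger$. $\square$

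Fix $\varepsilon$ and $W$ as in lemma 3.1. They do not depend on $\delta$ or $y^\delta$. We write

$$D_n:=\Delta_p(x^\dagger,x_n^\delta),\qquad \rho_n:=\|Ax_n^\delta-y^\delta\|,\qquad s_n:=\frac{\rho_n^{r-1}}{\alpha_n},\qquad B_n:=W+\sum_{k=1}^ns_k ,$$

so that $B_0=W$. By (2.1), the optimality condition for (3.1) provides $\eta_n\in\mathcal Y^*$ with

$$J_p(x_n^\delta)-J_p(x_{n-1}^\delta)=A^*\eta_n,\qquad \|\eta_n\|\le s_n,\qquad \langle\eta_n,y^\delta-Ax_n^\delta\rangle=\rho_ns_n . \tag{3.4}$$

Thus $B_n$ bounds the length of the dual path with steps $\eta_1,\dots,\eta_n$.

**Lemma 3.2.** *For all $n\ge1$,*

$$D_n+(\rho_n-\delta)s_n\le D_{n-1}, \tag{3.5}$$

$$D_n+(\rho_n-\delta)s_n\le\varepsilon+(\rho_n+\delta)B_{n-1}. \tag{3.6}$$

**Proof.** For $0\le m<n$, (2.2) and (3.4) give

$$D_m-\Delta_p(x_n^\delta,x_m^\delta)=D_n+\sum_{k=m+1}^n\langle\eta_k,y-Ax_n^\delta\rangle .$$

By (1.2) and (3.4), the term $k=n$ is at least $(\rho_n-\delta)s_n$, and each other term is at least $-(\rho_n+\delta)s_k$. Taking $m=n-1$ gives (3.5). For $m=0$, the left-hand side is at most $\varepsilon+(\rho_n+\delta)W$ by (3.3), which gives (3.6). $\square$

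We can now prove the theorem of Jin and Stals, with smoothness in place of uniform smoothness.

**Theorem 3.3.** *Let $\mathcal X$ be a smooth and uniformly convex Banach space, $\mathcal Y$ any Banach space, $1<p<\infty$, $1\le r<\infty$ and $\tau>1$. Suppose that $\sum_{n\ge1}\alpha_n^{-1}=\infty$ and that $\alpha_n\le c_0\alpha_{n+1}$ for all $n\ge 1$ and some $c_0>0$. Then $n_\delta<\infty$ for every $y^\delta$ satisfying (1.2), and $\|x_{n_\delta}^\delta-x^\dagger\|\to0$ as $\delta\to0$.*

**Proof.** Write $N:=n_\delta$. For $n<N$ we have $\rho_n>\tau\delta$, and hence $\rho_n-\delta\ge(1-1/\tau)\rho_n$. Summing (3.5) gives

$$\sum_{1\le n<N}\rho_ns_n\le K:=\frac{\tau}{\tau-1}\Delta_p(x^\dagger,x_0). \tag{3.7}$$

Each term is at least $(\tau\delta)^r/\alpha_n$, so $N$ is finite. Since $\rho_N\le\tau\delta$, we have

$$D_N\le\varepsilon+(\tau+1)\,\delta B_N . \tag{3.8}$$

This is a consequence of (3.6) if $N\ge1$, and of (3.3) with $x=x_0$ if $N=0$. It remains to bound $\delta B_N$.

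Suppose that $N\ge2$, and let $1\le n<N$. Using $\rho_k>\tau\delta$, then (3.5) summed over $n<k<N$, and then (3.6), we find

$$(\tau-1)\delta\,(B_{N-1}-B_{n-1})\le\sum_{k=n}^{N-1}(\rho_k-\delta)s_k\le(\rho_n-\delta)s_n+D_n\le\varepsilon+(\rho_n+\delta)B_{n-1}.$$

As $\tau\delta<\rho_n$, it follows that

$$(\tau-1)\delta B_{N-1}\le\varepsilon+2\rho_nB_{n-1},\qquad1\le n<N .$$

So either $(\tau-1)\delta B_{N-1}\le3\varepsilon$, or $\rho_nB_{n-1}>\varepsilon$ for all $1\le n<N$. In the second case, (3.7) gives

$$B_{N-1}=W\prod_{n=1}^{N-1}\Big(1+\frac{s_n}{B_{n-1}}\Big)\le W\exp\Big(\frac1\varepsilon\sum_{n=1}^{N-1}\rho_ns_n\Big)\le We^{K/\varepsilon}.$$

Moreover, $\rho_N\le\tau\delta<\rho_{N-1}$ and $\alpha_{N-1}\le c_0\alpha_N$ imply $s_N\le c_0s_{N-1}$, so $B_N\le(1+c_0)B_{N-1}$. In both cases, therefore,

$$\delta B_N\le(1+c_0)\Big(\frac{3\varepsilon}{\tau-1}+\delta We^{K/\varepsilon}\Big).$$

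If $N\le1$, we have directly $\delta B_N\le\delta W+\tau^{r-1}\delta^r/\alpha_1$.

Inserting these bounds in (3.8), we obtain

$$\Delta_p(x^\dagger,x_{n_\delta}^\delta)\le C\big(\varepsilon+\delta We^{K/\varepsilon}+\delta^r\big), \tag{3.9}$$

where $C$ depends only on $\tau$, $c_0$, $r$ and $\alpha_1$. Letting first $\delta\to0$ and then $\varepsilon\to0$ shows that $\Delta_p(x^\dagger,x_{n_\delta}^\delta)\to0$. Lemma 2.1 completes the proof. $\square$

**Remark 3.4.** Each hypothesis on $\{\alpha_n\}$ is used once. Divergence of $\sum\alpha_n^{-1}$ gives termination, and $\alpha_n\le c_0\alpha_{n+1}$ controls the last step. No continuity of $J_p$ is used, which is why smoothness of $\mathcal X$ suffices.

**Remark 3.5.** Suppose that $J_p(x^\dagger)-J_p(x_0)=A^*w$ for some $w\in\mathcal Y^*$. By (2.2),

$$\Delta_p(x,x_0)-\Delta_p(x^\dagger,x_0)\ge\langle w,Ax-y\rangle,$$

so (3.3) holds with $W=1+\|w\|$ for every $\varepsilon>0$. Taking $\varepsilon=2(K+1)/|\log\delta|$ in (3.9) gives $\Delta_p(x^\dagger,x_{n_\delta}^\delta)=O(1/|\log\delta|)$ as $\delta\to0$, under the hypotheses of theorem 3.3.

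## 4. Conclusion and questions

The convergence theorem of [9] follows from the three-point identity (2.2), applied with the previous iterate and with the initial guess, together with a bound on the length of the dual path. Weak compactness is needed only for the existence of minimizers and for lemma 3.1. The iterates themselves are handled by scalar inequalities.

Two questions remain.

(a) The rate in remark 3.5 is a by-product, and we do not claim that it is sharp. In Hilbert spaces, with $r=2$ and $\inf_n\alpha_n>0$, the same source condition gives the rate $O(\delta)$ in the Bregman distance [5, theorem 4.3]. See [3] for rates under variational inequalities. What is the best rate for arbitrary $\mathcal Y$?

(b) Does the argument extend to nonlinear equations under a tangential cone condition, as treated in [10]?

## References

[1] Cioranescu I 1990 *Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems* (Dordrecht: Kluwer)

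[2] Ekeland I and Temam R 1976 *Convex Analysis and Variational Problems* (Amsterdam: North-Holland)

[3] Frick K and Grasmair M 2012 Regularization of linear ill-posed problems by the augmented Lagrangian method and variational inequalities *Inverse Problems* **28** 104005 (arXiv:1204.0771)

[4] Flemming J 2018 Existence of variational source conditions for nonlinear inverse problems in Banach spaces *J. Inverse Ill-Posed Probl.* **26** 277–86 (arXiv:1709.05809)

[5] Frick K, Lorenz D A and Resmerita E 2011 Morozov's principle for the augmented Lagrangian method applied to linear inverse problems *Multiscale Model. Simul.* **9** 1528–48 (arXiv:1010.5181)

[6] Hanke M and Groetsch C W 1998 Nonstationary iterated Tikhonov regularization *J. Optim. Theory Appl.* **98** 37–53

[7] Hanke M, Neubauer A and Scherzer O 1995 A convergence analysis of the Landweber iteration for nonlinear ill-posed problems *Numer. Math.* **72** 21–37

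[8] Jin Q 2026 On convergence rates of stochastic mirror descent method under the discrepancy principle (arXiv:2611.38552)

[9] Jin Q and Stals L 2012 Nonstationary iterated Tikhonov regularization for ill-posed problems in Banach spaces *Inverse Problems* **28** 104011

[10] Jin Q and Zhong M 2014 Nonstationary iterated Tikhonov regularization in Banach spaces with uniformly convex penalty terms *Numer. Math.* **127** 485–513 (arXiv:1401.4541)

[11] Schöpfer F, Louis A K and Schuster T 2006 Nonlinear iterative methods for linear ill-posed problems in Banach spaces *Inverse Problems* **22** 311–29
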